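# Tight Sample Bounds for Relative-Error Matrix Approximation from Independently Drawn Columns and Rows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A_k$ be the best rank $k$ approximation to a matrix $A$. Drineas, Mahoney and Muthukrishnan showed that $O(k^2\log(1/\delta)/\varepsilon^2)$ i.i.d. draws from a suitable distribution on the columns of $A$ give, with probability $1-\delta$, a matrix $C$ such that

$$\|A-CX\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2$$

for some $X$. We determine how far this sample size can be reduced, up to absolute constants, for all $k\ge2$, $\varepsilon\le1$ and $\delta\le1/10$. The worst-case sample complexity of their distribution is

$$\Theta\left(k/\varepsilon+k\log(k/\delta)+\sqrt{k/\varepsilon}\,\log(1/\delta)\right).$$

If $X$ must have rank at most $k$, then no distribution does better. The rank $k$ leverage scores, which later replaced their distribution, do worse: they need $\Theta(k\log k+(k/\varepsilon)\log(1/\delta))$ draws, even when $X$ is unrestricted.

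One more dimension changes the answer. If $X$ may have rank $k+1$, then the rank $k+1$ leverage scores need only $O(k/\varepsilon+k\log(k/\delta))$ draws, which is optimal among i.i.d. schemes. These bounds extend to CUR decompositions. We also determine, up to constants, the length of the shortest list of columns that tolerates $f$ adversarial erasures, with repetitions allowed. It shows the same gap between ranks $k$ and $k+1$.

## 1 Introduction

### 1.1 Overview

The simplest way to summarize a matrix by some of its columns is to fix a distribution on the columns and draw from it repeatedly. Drineas, Mahoney and Muthukrishnan [10] discovered that this can give relative error. Their distribution uses the top $k$ right singular vectors and also the column norms of the residual $A-A_k$. Later work [11, 18] dropped the residual terms, and the remaining *leverage scores* became standard.

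For constant failure probability the simplification costs nothing, since $O(k\log k+k/\varepsilon)$ leverage score draws suffice [18]. For small failure probability, the best bound we know of for a single i.i.d. sample is $O(k\log k+(k/\varepsilon)\log(1/\delta))$, obtained with ridge leverage scores [6]. Here the cost of accuracy is multiplied by the cost of confidence.

We ask whether this product is necessary. The answer depends on what the distribution knows about the residual, and on whether the approximation may have rank $k+1$.

### 1.2 Problems and Our Main Results

Throughout, $2\le k<\operatorname{rank}(A)$, $\varepsilon\in(0,1]$, $\delta\in(0,1/10]$, and $\tau=\|A-A_k\|_F^2$. Implied constants are absolute. We use squared norms, which changes the $\varepsilon$ of [10] by a factor of at most 3.

**Column-based approximation.** A matrix $C$ of columns of $A$ is *good* if $\|A-CX\|_F^2\le(1+\varepsilon)\tau$ for some $X$. It is *$\ell$-good* if $X$ can be chosen with rank at most $\ell$.

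A *sampling rule* assigns to each $A$ a distribution on its columns. It may depend on all the parameters and may use unlimited computation. We say that it *needs* $c$ draws if, for each smaller number of i.i.d. draws with replacement, some $A$ makes it fail with probability greater than $\delta$.

Let $V_d$ contain the top $d$ right singular vectors of $A$. The *rank $d$ leverage rule* draws column $i$ with probability equal to the squared norm of row $i$ of $V_d$, divided by $d$. Let $v_i$ be row $i$ of $V_k$ and let $r_i$ be column $i$ of $A-A_k$. The rule of [10] is

$$p_i=\frac13\left(\frac{|v_i|^2}{k}+\frac{|v_i||r_i|}{\sum_j|v_j||r_j|}+\frac{|r_i|^2}{\tau}\right).\tag{1}$$

If the middle denominator vanishes, any distribution may replace that term.

**Theorem 1** *Let $c_*=k/\varepsilon+k\ln(k/\delta)+\sqrt{k/\varepsilon}\,\ln(1/\delta)$.*

*(a) For every $A$, $O(c_*)$ draws from (1) are $k$-good with probability at least $1-\delta$.*

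*(b) Every sampling rule needs $\Omega(c_*)$ draws to produce a $k$-good sample.*

*(c) Rule (1) needs $\Omega(c_*)$ draws even to produce a good sample.*

The lower bound $k/\varepsilon$ is known for arbitrary column subsets [8, 4, 13], and $k\log(k/\delta)$ is a coupon collector bound. The new parts are the third term and the matching upper bound. The next theorem shows that the residual terms in (1) are needed.

**Theorem 2** *Every sampling rule that depends on $A$ only through $A_k$ needs $\Omega(k\log k+(k/\varepsilon)\log(1/\delta))$ draws to produce a good sample. A number of draws of this order from the rank $k$ leverage rule is $k$-good with probability at least $1-\delta$.*

With one more singular vector, accuracy and confidence no longer interact.

**Theorem 3** *For every $A$ and every $\gamma\in(0,1]$, a sample of*

$$(1+\gamma)\frac{k+1}{\varepsilon}+O\left(\gamma^{-3}k\log(k/\delta)\right)$$

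*draws from the rank $k+1$ leverage rule is $(k+1)$-good with probability at least $1-\delta$. Every sampling rule needs at least $\max\{k/\varepsilon,\ (k/4)\ln(k/\delta)\}$ draws to produce a good sample.*

For example, fix $k$ and let $\delta=e^{-1/\varepsilon}$. For the usual approximation $CC^+A$, the three rules have the following sample complexities.

| Rule | Draws |
|---|---|
| rank $k$ leverage | $\Theta(\varepsilon^{-2})$ |
| rule (1) | $\Theta(\varepsilon^{-3/2})$ |
| rank $k+1$ leverage | $\Theta(\varepsilon^{-1})$ |

**Column-row approximation.** Rows can be drawn in the same way, without looking at the chosen columns.

**Theorem 4** *Obtain $C$ by applying one of these three rules to $A$, and obtain $R^T$ by applying it to $A^T$. Let $d=k+1$ for the rank $k+1$ leverage rule and $d=k$ otherwise. Suppose both sample sizes are a sufficiently large constant times the corresponding upper bound above. Then $U=C^+A_dR^+$ has rank at most $d$, and with probability at least $1-\delta$,*

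$$\|A-CUR\|_F^2\le(1+\varepsilon)\tau.$$

*For this guarantee, each lower bound in Theorems 1–3 applies separately to the number of columns and to the number of rows. In Theorem 1(b), the restriction becomes $\operatorname{rank}(U)\le k$.*

**Approximation under erasures.** The preceding lower bounds concern a single i.i.d. sample. An algorithm that tests its sample and retries, or that selects deterministically, can output $O(k/\varepsilon)$ columns and rows [4, 5, 13]. Our last theorem applies to every selection method.

Call a list of columns, with repetitions allowed, *$f$-resilient* for a property if the property holds after any $f$ entries of the list are erased. The matrix $A$ to be approximated does not change.

**Theorem 5** *Let $f\ge1$. In the worst case over $A$, the shortest $f$-resilient list has length*

*(a) $\Theta\big(k/\varepsilon+fk+f\sqrt{k/\varepsilon}\big)$ for being $k$-good;*

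*(b) $\Theta(k/\varepsilon+fk)$ for being $(k+1)$-good, and also for being good.*

*Given the SVD of $A$, lists of these lengths can be found deterministically in polynomial time.*

Repeating an optimal subset $f+1$ times would give length $O(fk/\varepsilon)$. Related notions have been studied for frames, where conditioning must survive erasures [12], and for coresets with corrupted points, where the overhead is also additive [17].

### 1.3 Technical Overview of Our Analysis

**Reweighting after sampling.** The analysis in [10] exhibits one approximation in the span of $C$, with weights determined by the sampling probabilities. A few unlucky draws can spoil this approximation. But the span contains every reweighted approximation as well, so we may choose the weights after seeing the sample.

Removing total weight $O(\log(1/\delta))$ leads to an error bound in which $\log(1/\delta)$ multiplies only the *spectral* norm of the residual (Lemma 3). Bounds of this shape are known for Gaussian sketches [14]. The idea of trimming a heavy-tailed sample comes from robust mean estimation [15, 9]. Lemma 2 is a variant of those results, with leading constant close to one.

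**Outline of the proofs.** For Theorem 3, the spectral term is at most $\sigma_{k+2}^2$, while the extra dimension reduces the error by $\sigma_{k+1}^2$. The gain pays for the loss. For Theorem 1(a) there is no such gain, so we apply Lemma 3 twice. The first application shows that the span nearly contains the large directions of the residual. The second is made after damping those directions.

The lower bounds come from columns that cannot be omitted. In particular, we construct a matrix of condition number 2 with $\Omega(\sqrt{k/\varepsilon})$ columns, all of which belong to every $k$-good set, whenever $\varepsilon k\le1/8$.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$. If the SVD is not unique, fix one. Given $C$, put

$$P=CC^+,\qquad \alpha_d=\|(I-P)A_d\|_F .$$

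For draws $i_1,\dots,i_c$, the rescaled sampling matrix $S\in\mathbb R^{n\times c}$ has columns $e_{i_t}/\sqrt{cp_{i_t}}$, where $n$ is the number of columns of $A$. The three external tools that we use are stated in Appendix A. The following lemma is a form of the standard argument of [10] and [4, Lemma 3.1].

**Lemma 1** *If $V_d^TSY=I_d$ and the columns of $ASY$ lie in the span of $C$, then*

$$\alpha_d=\|(I-P)(A-A_d)SY\|_F\le\|(A-A_d)SY\|_F .$$

*Moreover, $C$ is $k$-good if $\alpha_k^2\le\varepsilon\tau$, and it is $(k+1)$-good if $\alpha_{k+1}^2\le\varepsilon\tau+\sigma_{k+1}^2$.*

*Proof.* Apply $I-P$ to the identity $ASY=AV_d+(A-A_d)SY$, and note that $\alpha_d=\|(I-P)AV_d\|_F$. For the other claims take $X=C^+A_d$. The row spaces of $A-A_d$ and $(I-P)A_d$ are orthogonal, so $\|A-CX\|_F^2=\|A-A_d\|_F^2+\alpha_d^2$. ∎

## 3 The Upper Bounds for Column Sampling

### 3.1 The Reweighting Step

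**Lemma 2** *Let $\xi_1,\dots,\xi_c$ be i.i.d., finitely valued, mean zero vectors in a Euclidean space. Suppose that $c\,\mathbf E|\xi_1|^2\le a^2$ and that $\mathbf E\langle u,\xi_1\rangle^2\le s^2$ for all $|u|\le1$. Let $\zeta\in(0,1]$, $0<L\le c$, and $g=s\sqrt{cL}$. With probability at least $1-e^{-L}$, there is $w\in[0,1]^c$ such that*

$$\sum_t(1-w_t)\le\frac{4L}{\zeta^2},\qquad\Big|\sum_tw_t\xi_t\Big|\le(1+3\zeta)a+\frac{4g}{\zeta}.$$

*Proof.* We may assume $s>0$. Put $\theta=(\zeta^2a+g)/L$, so that $\theta\ge g/L\ge s$. By the minimax theorem,

$$\min_{w\in[0,1]^c}\Big(\Big|\sum_tw_t\xi_t\Big|+\theta\sum_t(1-w_t)\Big)=\max_{|u|\le1}\sum_t\min\{\langle u,\xi_t\rangle,\theta\}.\tag{2}$$

Let $m_u=\mathbf E(\langle u,\xi_1\rangle-\theta)_+$. Since $(x-\theta)_+\le x^2/(4\theta)$, we have $0\le m_u\le s^2/(4\theta)$. Hence $m_u\le\theta/4$ and $cm_u\le g/4$.

The function $f_u(\xi)=\min\{\langle u,\xi\rangle,\theta\}+m_u$ has mean zero and variance at most $s^2$, and it is bounded above by $b=5\theta/4$. Let $\Psi=\sup_{|u|\le1}\sum_tf_u(\xi_t)$, which is at least the value in (2). We have $\Psi\le|\sum_t\xi_t|+g/4$, so $\mathbf E\Psi\le a+g/4$. By continuity the supremum may be taken over a countable set. Theorem 6 then gives, with probability at least $1-e^{-L}$,

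$$\begin{aligned}
\Psi&\le\mathbf E\Psi+\sqrt2\,g+2\sqrt{bL\,\mathbf E\Psi}+bL/3\\
&\le(1+\zeta)(a+g/4)+\sqrt2\,g+\frac{4}{3\zeta}\cdot\frac54(\zeta^2a+g)\\
&\le(1+3\zeta)a+4g/\zeta .
\end{aligned}$$

The last expression is at most $4L\theta/\zeta^2$. A minimizer in (2) therefore satisfies both claims. ∎

**Lemma 3** *For each $\gamma\in(0,1]$ there is $K_\gamma=O(\gamma^{-3})$, with $K_\gamma\ge1$, such that the following holds. Let $V\in\mathbb R^{n\times d}$ have orthonormal columns, and suppose that row $i$ of $V$ has squared norm at most $\kappa p_i$ for every $i$. Let $F$ be a fixed matrix with $FV=0$. Let $\eta\in(0,1)$ and $c\ge K_\gamma\kappa\ln(2d/\eta)$. With probability at least $1-\eta$, there is $Y$ with $V^TSY=I_d$ and*

$$\|FSY\|_F^2\le\frac\kappa c\left((1+\gamma)\|F\|_F^2+K_\gamma\ln(2/\eta)\|F\|_2^2\right).$$

*Proof.* Put $L=\ln(2/\eta)$ and $\zeta=\gamma/30$, and take $K_\gamma=128\zeta^{-3}$. Summing the hypothesis over $i$ gives $\kappa\ge d$, so $c\ge L$.

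Let $x_t$ and $z_t$ be the columns of $V^TS$ and $FS$, and let $\xi_t=z_tx_t^T$. Rows of $V$ with $p_i=0$ vanish. Hence

$$|x_t|^2\le\kappa/c,\qquad\mathbf E\,x_tx_t^T=I/c,\qquad\mathbf E\,\xi_t=FV/c=0,\qquad\mathbf E\,z_tz_t^T\preceq FF^T/c .$$

It follows that $c\,\mathbf E\|\xi_t\|_F^2\le\kappa\|F\|_F^2/c$. Also, for every $M$ with $\|M\|_F\le1$,

$$\mathbf E\langle M,\xi_t\rangle^2\le\frac\kappa c\,\mathbf E|M^Tz_t|^2\le\frac{\kappa}{c^2}\|F\|_2^2 .$$

Thus Lemma 2 applies with $a=\sqrt{\kappa/c}\,\|F\|_F$ and $g=\sqrt{\kappa L/c}\,\|F\|_2$. It supplies weights $w_t$ except with probability $\eta/2$.

By Theorem 7, $\sum_tx_tx_t^T\succeq(1-\zeta/4)I$ except with probability $d\,e^{-\zeta^2c/(32\kappa)}\le\eta/2$. When both events hold,

$$G:=\sum_tw_tx_tx_t^T\succeq\Big(1-\frac\zeta4-\frac{4L\kappa}{\zeta^2c}\Big)I\succeq(1-\zeta/2)I .$$

Let $Y$ have rows $w_tx_t^TG^{-1}$. Then $V^TSY=I$ and $FSY=(\sum_tw_t\xi_t)G^{-1}$. Since $\|G^{-1}\|_2\le1+\zeta$,

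$$\|FSY\|_F\le(1+7\zeta)a+8g/\zeta .$$

To finish, use $(x+y)^2\le(1+\zeta)x^2+(2/\zeta)y^2$ and $(1+\zeta)(1+7\zeta)^2\le e^{\gamma/2}\le1+\gamma$. ∎

From now on, $K=K_1$.

### 3.2 Proof of the Upper Bounds in Theorems 2 and 3

For the rank $d$ leverage rule, apply Lemmas 1 and 3 with $V=V_d$, $F=A-A_d$ and $\kappa=d$. If $c\ge K_\gamma d\ln(2d/\delta)$, then with probability at least $1-\delta$,

$$\alpha_d^2\le\frac dc\left((1+\gamma)\|A-A_d\|_F^2+K_\gamma\ln(2/\delta)\,\sigma_{d+1}^2\right).\tag{3}$$

Take $d=k$ and $\gamma=1$. Since $\sigma_{k+1}^2\le\tau$, we get $\alpha_k^2\le\varepsilon\tau$ from $O(k\log k+(k/\varepsilon)\log(1/\delta))$ draws. This is the upper bound of Theorem 2.

Now take $d=k+1$. The condition on $c$ already makes the second term of (3) at most $\sigma_{k+2}^2\le\sigma_{k+1}^2$. The first term is at most $\varepsilon\tau$ when $c\ge(1+\gamma)(k+1)/\varepsilon$. Lemma 1 gives the upper bound of Theorem 3. ∎

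### 3.3 Proof of Theorem 1(a)

Scale so that $\tau=1$, and let $E=A-A_k$. We use only the inequality $p_i\ge(|v_i|^2/k+|r_i|^2)/3$. Put

$$L=\ln(4/\delta),\qquad\Lambda=L+\ln c,\qquad\mu=3K\Lambda/c,\qquad\nu=2/\Lambda+2\mu .$$

Assume that $c$ is at least a large constant times $k\ln(k/\delta)$. The inequality $\ln c\le c/(6Kk)+\ln(6Kk)$ then gives $c\ge3Kk\Lambda$, that is, $k\le1/\mu$.

*Step 1: a spectral bound.* Let $d=k+\#\{j>k:\sigma_j^2>\mu\}$. Then $d\le2/\mu\le c$ and $\|A-A_d\|_2^2\le\mu$. Row $i$ of $V_d$ has squared norm at most

$$|v_i|^2+|r_i|^2/\mu\le(3/\mu)p_i .$$

Lemma 3 therefore applies with $V=V_d$, $F=A-A_d$, $\kappa=3/\mu=c/(K\Lambda)$, $\gamma=1$ and $\eta=\delta/2$. Together with Lemma 1, it gives $\alpha_d^2\le2/\Lambda+\mu$ except with probability $\delta/2$. On this event,

$$\|(I-P)E\|_2^2\le\|(I-P)A\|_2^2\le\alpha_d^2+\|A-A_d\|_2^2\le\nu.\tag{4}$$

*Step 2: damping the residual.* As in the analysis of ridge leverage scores [1, 6], we introduce a regularized covariance. Let

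$$M=(I+EE^T/\nu)^{1/2},\qquad F=M^{-1}E .$$

These matrices do not depend on the sample. They satisfy $FV_k=0$, $\|F\|_F^2\le1$ and $\|F\|_2^2\le\nu$. Apply Lemma 3 with $V=V_k$, $\kappa=3k$, $\gamma=1$ and $\eta=\delta/2$. Except with probability $\delta/2$, there is $Y$ with $V_k^TSY=I$ and

$$\|FSY\|_F^2\le\frac{3k}{c}(2+KL\nu).$$

By (4), $\|(I-P)M\|_2^2\le1+\|(I-P)E\|_2^2/\nu\le2$. So, on both events, Lemma 1 gives

$$\alpha_k^2=\|(I-P)MFSY\|_F^2\le\frac{6k}{c}(2+KL\nu).$$

Finally, $L\nu\le2+6KL\Lambda/c$ and $L\Lambda\le L^2+L\sqrt c\le2L^2+c$. Thus, with probability at least $1-\delta$,

$$\alpha_k^2=O\left(\frac kc+\frac{kL^2}{c^2}\right).\tag{5}$$

This is at most $\varepsilon$ when $c$ is a large constant times $c_*$. ∎

## 4 The Lower Bounds for Column Sampling

### 4.1 Indispensable Columns

Call a column *indispensable* for a property if every set of columns with that property contains it.

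**Lemma 4** *Suppose that $c$ i.i.d. draws have a given property with probability at least $1-\delta$. Let $h\ge2$.*

*(a) If an indispensable column has probability at most $1/h$, then $c\ge(h/2)\ln(1/\delta)$.*

*(b) If there are $h$ indispensable columns, then $c\ge(h/4)\ln(h/\delta)$.*

*Proof.* Part (a) follows from $\delta\ge(1-1/h)^c\ge e^{-2c/h}$.

For (b), consider the $\lfloor h/2\rfloor$ least likely of the $h$ columns. Each has probability at most $1/(\lceil h/2\rceil+1)$, and so is missed with probability at least $e^{-2c/h}$. Let $T$ count those that are missed. Then $\mathbf ET\ge(h/3)e^{-2c/h}$.

Since $1-p-p'\le(1-p)(1-p')$, we have $\mathbf ET^2\le\mathbf ET+(\mathbf ET)^2$. Hence

$$\delta\ge\mathbf{Pr}(T>0)\ge\frac{\mathbf ET}{1+\mathbf ET},$$

which gives $\mathbf ET\le4\delta/3$. Therefore $e^{2c/h}\ge h/(4\delta)\ge\sqrt{h/\delta}$, where the last step uses $h/\delta\ge16$. ∎

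### 4.2 Proof of the Lower Bound in Theorem 3

For the $(k+1)\times(k+1)$ matrix $\operatorname{diag}(1,\dots,1,1/2)$, we have $\tau=1/4$. Its first $k$ columns are indispensable for being good. Lemma 4(b) gives $c\ge(k/4)\ln(k/\delta)$.

For completeness we recall the example behind the bound $k/\varepsilon$ [8, 4, 13]. Let $A=I_k\otimes B$, where $B^TB=I_N+t\mathbf 1\mathbf 1^T$. Then $\tau=k(N-1)$. Suppose we choose $s_j$ distinct columns from block $j$, with $\sum_js_j\le c<N$. The Gram matrix of the residual columns in block $j$ is the Schur complement $I_{N-s_j}+\mathbf 1\mathbf 1^T/(s_j+1/t)$. By convexity,

$$\|A-PA\|_F^2\ge k(N-c)\Big(1+\frac{k}{c+k/t}\Big).$$

If $c<k/\varepsilon$, this exceeds $(1+\varepsilon)\tau$ for large $t$ and $N$. Then no set of $c$ columns is good. ∎

These two bounds apply to every rule. In the rest of this section it remains only to obtain the terms in which $\varepsilon$ and $\delta$ interact.

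### 4.3 Proof of Theorem 1(b)

If $\varepsilon k>1/8$, then $\sqrt{k/\varepsilon}=O(k)$ and Section 4.2 suffices. Otherwise, combine Lemma 4(b) with the following example.

**Lemma 5** *If $\varepsilon k\le1/8$, there is a matrix with at least $\sqrt{k/(8\varepsilon)}$ columns, all of which are indispensable for being $k$-good.*

*Proof.* Let $N=\lfloor(2\varepsilon k)^{-1/2}\rfloor\ge2$ and $u=\mathbf 1/\sqrt N$. Put

$$B=I_N+uu^T,\qquad A=I_k\otimes B .$$

This matrix has $kN\ge\sqrt{k/(8\varepsilon)}$ columns. It has $k$ singular values equal to 2 and all others equal to 1, so $\tau=k(N-1)$.

Suppose that $C$ omits column $i$. The vector $w=A^{-1}e_i$ is orthogonal to all other columns, and $|w|\le1$. Hence $P\preceq I-ww^T$, and

$$(PA)^T(PA)\preceq A^2-e_ie_i^T .$$

In the block containing $i$, write a unit vector as $y=au+y'$ with $y'\perp u$. Then $y_i^2\ge a^2/(2N)-|y'|^2$, so

$$y^TB^2y-y_i^2\le\Big(4-\frac1{2N}\Big)a^2+2|y'|^2\le4-\frac1{2N}.$$

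Each of the other $k-1$ blocks has one eigenvalue 4 and all others 1. It follows that $\sum_{j\le k}\sigma_j^2(PA)\le4k-1/(2N)$. For any $X$ of rank at most $k$,

$$\begin{aligned}
\|A-CX\|_F^2&=\|A-PA\|_F^2+\|PA-CX\|_F^2\\
&\ge\|A\|_F^2-\sum_{j\le k}\sigma_j^2(PA)\ \ge\ \tau+\frac1{2N}.
\end{aligned}$$

Since $1/(2N)\ge\varepsilon kN>\varepsilon\tau$, the matrix $C$ is not $k$-good. ∎

### 4.4 Proof of the Lower Bound in Theorem 2

We hide the residual in a rarely sampled column, a device familiar from lower bounds for active regression [16]. For $N\ge2$ and $i\le N$, let $G_i$ be the $2\times N$ matrix with rows

$$\sqrt{2/N}\;\mathbf 1^T\qquad\text{and}\qquad\sqrt{N/(N-1)}\;(e_i-\mathbf 1/N)^T .$$

The rows are orthogonal and have norms $\sqrt2$ and 1. All columns other than column $i$ are equal, with squared norm $(2N-1)/(N(N-1))$. The squared determinant of any one of them together with column $i$ is $2/(N-1)$. So the squared distance from column $i$ to the span of the others is

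$$\frac{2N}{2N-1}>1+\frac1{2N}.\tag{6}$$

By Section 4.2 we may assume $\varepsilon\le1/4$. Let $N=\lfloor1/(2\varepsilon)\rfloor$. Let $A^0$ be the $(k+1)\times kN$ matrix whose first $k$ rows form $I_k\otimes\sqrt{2/N}\,\mathbf 1^T$ and whose last row is zero.

The rule uses one distribution for all $A$ with $A_k=A^0$. Choose a column $i$ whose probability under this distribution is at most $1/(kN)$. In the block containing $i$, fill in the last row with the second row of the corresponding matrix $G_i$.

The resulting matrix $A$ has $A_k=A^0$ and $\tau=1$, and columns in different blocks are orthogonal. By (6) and $1/(2N)\ge\varepsilon$, column $i$ is indispensable for being good. Lemma 4(a) gives

$$c\ge\frac{kN}{2}\ln(1/\delta)\ge\frac{k}{8\varepsilon}\ln(1/\delta).\qquad∎$$

### 4.5 Proof of Theorem 1(c)

Rule (1) detects the hidden column in the previous example through its residual norm. We therefore add a large, diffuse residual elsewhere.

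By Section 4.2 we may assume $\varepsilon k\le1/16$. Fix $c\ge1$, and let $N=\lfloor(4\varepsilon k)^{-1/2}\rfloor\ge2$. Let $B$ be the symmetric $n_0\times n_0$ matrix with eigenvalue 2 on $\mathbf 1$ and eigenvalue $\lambda>0$ on $\mathbf 1^\perp$, where

$$(k-1)(n_0-1)\lambda^2=kN-1 .$$

Take $n_0$ so large that $c\lambda^2\le1/(4N)$. Let $A$ be block diagonal with blocks $G_1$ and $I_{k-1}\otimes B$. Its top $k$ singular values are $2,\dots,2,\sqrt2$, and $\tau=kN$.

Suppose that a sample of size $c$ omits column 1. By (6), the squared error in the first block exceeds $1+1/(2N)$. The approximation of the second block has rank at most $c$, so its squared error is at least $kN-1-c\lambda^2$. The total exceeds

$$kN+\frac1{4N}\ge(1+\varepsilon)\tau .$$

Hence every good sample of size $c$ contains column 1.

We have $|v_1|^2=1/N$ and $|r_1|\le1$. In the second block, both $|v_j|$ and $|r_j|$ are constant. Therefore

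$$\sum_j|v_j||r_j|\ge\sqrt{(k-1)(kN-1)}\ge k\sqrt N/2 .$$

For $i=1$, the three fractions in (1) are thus at most $1/(kN)$, $2/(kN)$ and $1/(kN)$. In particular, $p_1\le2/(kN)$. As in Lemma 4(a), success with probability $1-\delta$ requires

$$c\ge\frac{kN}{4}\ln(1/\delta)\ge\frac1{16}\sqrt{k/\varepsilon}\,\ln(1/\delta).\qquad∎$$

## 5 The Column-Row-Based Approximation

We prove Theorem 4. Let $Q=R^+R$ and $\beta_d=\|A_d(I-Q)\|_F$. For $U=C^+A_dR^+$ we have $CUR=PA_dQ$.

**Lemma 6** $\ \|A-PA_dQ\|_F^2\le\|A-A_d\|_F^2+(\alpha_d+\beta_d)^2$.

*Proof.* Let $E=A-A_d$ and $\Delta=A_d-PA_dQ$. The decomposition $\Delta=(I-P)A_d+PA_d(I-Q)$ is orthogonal, so $\|\Delta\|_F^2\le\alpha_d^2+\beta_d^2$. We can also write

$$\Delta=(I-P)A_d+A_d(I-Q)-\big[(I-P)A_d\big]A_d^+\big[A_d(I-Q)\big].$$

The first two terms are orthogonal to $E$, because $A_dE^T=0$ and $E^TA_d=0$. The last term has nuclear norm at most $\alpha_d\beta_d/\sigma_d$. Since $\|E\|_2\le\sigma_d$, we obtain $|\langle E,\Delta\rangle|\le\alpha_d\beta_d$. Expanding $\|E+\Delta\|_F^2$ proves the claim. ∎

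Apply (3) or (5) to both $A$ and $A^T$, each with failure probability $\delta/2$. Increasing the sample sizes by a constant factor makes $\alpha_d^2$ and $\beta_d^2$ at most one quarter of the relevant threshold in Lemma 1. Lemma 6 then gives the upper bounds.

Conversely, if $CUR$ meets the error bound, then $C$ is good for $A$ and $R^T$ is good for $A^T$. Both are $k$-good if $\operatorname{rank}(U)\le k$. The examples of Section 4 and their transposes give the lower bounds. ∎

## 6 The Approximation under Erasures

### 6.1 The Algorithm

Let $d=k$ for part (a) of Theorem 5 and $d=k+1$ for part (b). Scale so that $\tau=1$, and put

$$E=A-A_d,\qquad\mu=\frac{\varepsilon}{32d},\qquad H=EE^T+\mu I .$$

Let $h\in\mathbb R^n$ be the vector of column norms of $E$.

1. Stack $V_d^T$, $H^{-1/2}E$ and $h^T$ to form a matrix $B$. The first two blocks have orthogonal row spaces, so $\|B\|_2^2\le2$. Also $\|B\|_F^2\le d+1/\mu+1$. Use Theorem 8 to find $S$ with $O(k/\varepsilon)$ columns such that
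$$\|BSS^TB^T-BB^T\|_2\le1/2.\tag{7}$$

2. Put $\Phi=V_d^TS$ and $Z=ES$. Compute the minimum norm solution of
$$T\begin{bmatrix}Y\\Y'\end{bmatrix}=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad T=\begin{bmatrix}\Phi&0\\H^{-1/2}Z&\sqrt\mu\,H^{-1/2}\end{bmatrix}.$$

3. Let $x_t$ and $z_t$ be the columns of $\Phi$ and $Z$, and let $y_t$ be the rows of $Y$. Set $b=4/\sqrt\varepsilon$ if $d=k$, and $b=0$ if $d=k+1$. Define
$$\omega_t=12(|x_t|^2+|y_t|^2)+b|z_t||y_t| .$$
List the $t$-th selected column of $A$ exactly $1+\lfloor f\omega_t\rfloor$ times.

### 6.2 Proof of Theorem 5

The diagonal blocks of (7) give

$$\|\Phi\|_F^2\le\tfrac32d,\qquad\|Z\|_2^2\le\tfrac32\sigma_{d+1}^2+\tfrac12\mu,\qquad\|Z\|_F^2=|S^Th|^2\le\tfrac32 .$$

Consider the principal submatrix of $BB^T$ belonging to the first two blocks. Adding $\operatorname{diag}(0,\mu H^{-1})$ to it gives the identity, so (7) implies $TT^T\succeq I/2$. The system in Step 2 is therefore solvable, with $\|Y\|_F^2+\|Y'\|_F^2\le2d$. In particular,

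$$\Phi Y=I,\qquad\|ZY\|_F^2=\mu\|Y'\|_F^2\le\varepsilon/16 .$$

By Cauchy–Schwarz, $\sum_t\omega_t\le42d+b\sqrt{3d}$. The list thus has the claimed length.

Now erase any $f$ entries, and let $J$ be the set of indices $t$ that lose all their copies. Index $t$ had more than $f\omega_t$ copies, so $\sum_{t\in J}\omega_t\le1$. Let $\Phi_J$ and $Z_J$ consist of the columns indexed by $J$, and let $Y_J$ consist of the corresponding rows. Then $\|\Phi_JY_J\|_2\le1/2$ and $\|Y_J\|_F^2\le1/12$.

Let $Y^\circ$ be $Y$ with the rows in $J$ set to zero, and put $\widetilde Y=Y^\circ(I-\Phi_JY_J)^{-1}$. This matrix uses only surviving columns, and $\Phi\widetilde Y=I$. By Lemma 1, the surviving columns satisfy

$$\alpha_d^2\le\|Z\widetilde Y\|_F^2\le4\|ZY-Z_JY_J\|_F^2\le\varepsilon/2+8\|Z_JY_J\|_F^2 .$$

If $d=k$, then $\|Z_JY_J\|_F\le\sum_{t\in J}|z_t||y_t|\le\sqrt\varepsilon/4$, so $\alpha_k^2\le\varepsilon$. If $d=k+1$, then

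$$8\|Z_JY_J\|_F^2\le\tfrac23\|Z\|_2^2\le\sigma_{k+2}^2+\mu/3,$$

so $\alpha_{k+1}^2\le\varepsilon+\sigma_{k+1}^2$. Lemma 1 proves both upper bounds.

For the lower bounds, Section 4.2 shows that $k/\varepsilon$ columns are needed even without erasures. In addition, every indispensable column must be listed at least $f+1$ times. Section 4.2 supplies $k$ such columns for being good. When $\varepsilon k\le1/8$, Lemma 5 supplies $\Omega(\sqrt{k/\varepsilon})$ such columns for being $k$-good. When $\varepsilon k>1/8$, the term $f\sqrt{k/\varepsilon}$ is $O(fk)$. ∎

## 7 Concluding Remarks

Up to constants, the distribution of [10] is optimal among i.i.d. schemes for rank $k$ output. For unrestricted output, the leverage scores of rank $k+1$ are optimal. Three questions remain.

- Our matrix $U$ uses $A_d$. What is the optimal dependence on $\delta$ if $U$ must be computed from the sampling probabilities and the intersection of $C$ and $R$, as it is in [10]?
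- What are the sharp leading constants of the terms involving $\delta$?
- What replaces Theorem 5 if columns are deleted from $A$ itself, so that the matrix to be approximated also changes?

## References

[1] A. El Alaoui and M.W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *NIPS*, 2015.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[3] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500, 2002.

[4] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43, 2014.

[5] C. Boutsidis and D.P. Woodruff. Optimal CUR matrix decompositions. In *STOC*, 2014.

[6] M.B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

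[7] M.B. Cohen, J. Nelson, and D.P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016. arXiv:1507.02268.

[8] A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. In *RANDOM*, 2006.

[9] I. Diakonikolas, D.M. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. In *NeurIPS*, 2020.

[10] P. Drineas, M.W. Mahoney, and S. Muthukrishnan. Polynomial time algorithm for column-row based relative-error low-rank matrix approximation. DIMACS Technical Report 2006-04, 2006.

[11] P. Drineas, M.W. Mahoney, and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM Journal on Matrix Analysis and Applications*, 30, 2008.

[12] M. Fickus and D.G. Mixon. Numerically erasure-robust frames. arXiv:1202.4525, 2012.

[13] V. Guruswami and A.K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

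[14] N. Halko, P.-G. Martinsson, and J.A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

[15] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics*, 49, 2021.

[16] A. Parulekar, A. Parulekar, and E. Price. L1 regression with Lewis weights subsampling. In *RANDOM*, 2021.

[17] M. Prabhu, C. Schwiegelshohn, and S. Shyam. Fault tolerant coresets. arXiv:2611.17574, 2026.

[18] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

[19] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

## A Review of Concentration and Sparsification

The first result requires only an upper bound on the functions. This is essential in Lemma 2.

**Theorem 6** ([3]; see also [2, Theorem 12.5]) *Let $\xi_1,\dots,\xi_c$ be i.i.d. Let $\mathcal F$ be a countable family of functions with $\mathbf Ef(\xi_1)=0$, $\mathbf Ef(\xi_1)^2\le s^2$ and $f\le b$, where $b>0$. Let $\Psi=\sup_{f\in\mathcal F}\sum_tf(\xi_t)$. For every $L>0$, with probability at least $1-e^{-L}$,*

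$$\Psi\le\mathbf E\Psi+\sqrt{2L(cs^2+2b\,\mathbf E\Psi)}+bL/3 .$$

**Theorem 7** ([19]) *Let $W_t$ be independent positive semidefinite $d\times d$ matrices with $\|W_t\|_2\le\rho$ and $\sum_t\mathbf EW_t=I$. For $x\in[0,1]$,*

$$\mathbf{Pr}\Big(\lambda_{\min}\Big(\sum_tW_t\Big)\le1-x\Big)\le d\,e^{-x^2/(2\rho)} .$$

**Theorem 8** ([7, Section 4]) *Given a matrix $B$, an integer $q\ge1$ and $x\in(0,1/2)$, one can find in deterministic polynomial time a matrix $S$ with $O(q/x^2)$ columns, each a multiple of a standard basis vector, such that*

$$\|BSS^TB^T-BB^T\|_2\le x\left(\|B\|_2^2+\|B\|_F^2/q\right).$$

Section 6.1 uses this with $q=\lceil\|B\|_F^2\rceil$ and $x=1/6$.
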